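# Minimax rates for high-dimensional linear regression with long-memory observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ing (2020) showed that the orthogonal greedy algorithm (OGA), stopped by a high-dimensional Akaike criterion (HDAIC), predicts at the rate $(\log p/n)^{1-1/(2\gamma)}$ from dependent data when the sparsity index $\gamma$ is at least 1. We determine how far this conclusion extends. For Gaussian series whose predictors and errors have memory exponents $a$ and $b$, we find the minimax rate for every $\gamma>1/2$. It is exact up to constants, except for a logarithmic gap on the line $a+b=1$. There are three regimes, and two are polynomially slower than Ing's rate. In particular, under his own assumptions on the data, no estimator attains that rate for any $\gamma<1$, even with uncorrelated predictors and i.i.d. errors. The lower bounds are attained by OGA+HDAIC after polynomial detrending.

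## 1. Introduction

A recurring conclusion in high-dimensional time series analysis is that serial dependence changes the constants in error bounds and leaves the rates alone. Consider the model

$$
y_t=\sum_{l=1}^p\beta_l z_{tl}+\varepsilon_t,\qquad t=1,\dots,n, \tag{1.1}
$$

where $(z_t,\varepsilon_t)$ is stationary with mean zero, the predictors have unit variance, and $E(z_t\varepsilon_t)=0$. Write $\Gamma=E(z_tz_t^\top)$ and $N=n/\log p$. Suppose that the ordered coefficients decay like $j^{-\gamma}$. With independent observations, the benchmark for the squared prediction error is

$$
N^{-(1-1/(2\gamma))}; \tag{1.2}
$$

see Raskutti et al. (2011). Ing (2020) proved that OGA+HDAIC attains (1.2) with dependent observations. His conditions on the dependence involve only two series at a time. He also needs a lower bound only on $\Gamma$, and none on the spectral density matrix.

That theorem leaves two questions. It requires $\gamma\ge1$, although (1.2) makes sense for all $\gamma>1/2$. It also requires all sample covariances to converge at the rate $N^{-1/2}$, which excludes strongly persistent data. Either restriction might belong to the proof, to the algorithm, or to the problem itself.

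We answer both questions for Gaussian series. Suppose that the spectral density of each predictor is $O(|\omega|^{a-1})$ and that of the error is $O(|\omega|^{b-1})$, where $0<a,b\le1$. Poles of these orders correspond to autocovariances that decay like $h^{-a}$ and $h^{-b}$, and the value 1 corresponds to short memory. For $a+b\ne1$, we show that the minimax rate is $N^{-r}$ with

$$
r=\Big(1-\frac1{2\gamma}\Big)\min\{1,\ 2\gamma a,\ a+b\}. \tag{1.3}
$$

If the errors are known to be independent of the predictors, the exponent becomes $r^\circ$, as follows.

| Region | Condition | $r$ | $r^\circ$ |
|---|---|---|---|
| I | $2\gamma a\ge1$, $a+b\ge1$ | $1-\frac1{2\gamma}$ | $r$ |
| II | $2\gamma a<1$, $2\gamma a\le a+b$ | $(2\gamma-1)a$ | $r$ |
| III | $a+b<\min\{1,2\gamma a\}$ | $(1-\frac1{2\gamma})(a+b)$ | $\frac{(2\gamma-1)a}{2\gamma a+1-a-b}$ |

In Region II, memory in the predictors slows every estimator even when $\Gamma=I$ and the errors are i.i.d. The reason is that small coefficients, acting through persistent predictors, can imitate long-memory noise and hide the large coefficients. At $a=1/2$, Region II begins exactly below $\gamma=1$, and our example satisfies all of Ing's conditions on the data. His restriction on $\gamma$ is therefore sharp.

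In Region III, independence of errors and predictors is worth a power of $N$, but does not restore (1.2). For example, $a=b=1/4$ and $\gamma=2$ give $r=3/8$ and $r^\circ=1/2$, against $3/4$ in (1.2).

Section 2 states the assumptions and proves the lower bounds. Section 3.1 gives the matching upper bounds, Section 3.2 compares the results with earlier work, and Section 3.3 proves the upper bounds. Section 4 concludes. The probabilistic lemmas are proved in the Appendix.

## 2. Lower Bounds in Weakly Sparse Models

Section 2.1 defines the model classes and the predictors used in the constructions. The lower bounds are stated and proved in Section 2.2.

### 2.1. Models and Assumptions

Throughout, $p\ge n$ and $N\to\infty$. Frequencies lie in $[-1/2,1/2]$, so that white noise of unit variance has spectral density 1. We write $T(f)$ for the covariance matrix of $n$ consecutive values of a series with spectral density $f$.

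Let $Z$ be the $n\times p$ design matrix, with columns $Z_l$, and let $Y$ be the response vector. Put $\|u\|_n^2=\|u\|^2/n$, with inner product $\langle\cdot,\cdot\rangle_n$, and $\|v\|_\Gamma^2=v^\top\Gamma v$. The conditional mean squared prediction error of an estimator $\hat\beta$ is $\|\hat\beta-\beta\|_\Gamma^2$.

Fix $a,b\in(0,1]$, $\gamma>1/2$, $\lambda_1\in(0,1]$, $F\ge2$ and $U\ge1$. Constants $c,C$ may depend on these numbers. Let $\mathcal M$ be the class of models (1.1) that satisfy the following conditions.

**(B1)** The series $(z_t,\varepsilon_t)$ is jointly Gaussian, $\lambda_{\min}(\Gamma)\ge\lambda_1$, and $\sigma^2=E\varepsilon_t^2\ge\lambda_1$.

**(B2)** Each predictor has a spectral density bounded by $F|\omega|^{a-1}$. The error has a spectral density bounded by $F|\omega|^{b-1}$.

**(B3)** $\|\beta\|_\Gamma^2\le U$, and $\min_{\|v\|_0\le m}\|\beta-v\|_\Gamma^2\le Um^{1-2\gamma}$ for every $m\ge1$.

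Let $\mathcal M^\circ\subset\mathcal M$ be the subclass in which $\{\varepsilon_t\}$ and $\{z_t\}$ are independent.

For $\gamma\ge1$, Ing's sparsity condition (A3) and the eigenvalue bound imply (B3) for some $U$, by his Lemma A1.1. For any $\gamma>1/2$, (B3) holds if

$$
\Gamma=I\quad\text{and}\quad\sum_l|\beta_l|^{1/\gamma}\le1. \tag{2.1}
$$

Indeed, all but the $m$ largest coefficients are then at most $m^{-\gamma}$ in size, so their squares sum to at most $m^{-\gamma(2-1/\gamma)}$. The minimax lower bounds use only models that satisfy (2.1).

**Example 1** (Persistent block averages). Let $m$ be a positive integer, $0<w\le1/2$, and $0<\mu\le\min\{1,mw^a\}$. Take $\lfloor p/m\rfloor$ disjoint blocks of $m$ coordinates, and let $u_i$ be the indicator vector of block $i$ divided by $\sqrt m$.

Let $\{\chi_{ti}\}_t$, $i\le\lfloor p/m\rfloor$, be independent stationary Gaussian series with spectral density $g_w=(2w)^{-1}1_{[-w,w]}$. Let $\zeta_t$ be i.i.d. $N(0,I_p)$ vectors, independent of them. Define

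$$
z_t=\sqrt\mu\sum_iu_i\chi_{ti}+\Big(I-\mu\sum_iu_iu_i^\top\Big)^{1/2}\zeta_t. \tag{2.2}
$$

Then $\Gamma=I$ and $u_i^\top z_t=\sqrt\mu\,\chi_{ti}+\sqrt{1-\mu}\,u_i^\top\zeta_t$. Each predictor has spectral density at most

$$
1+w^{a-1}1_{[-w,w]}(\omega)\le2|\omega|^{a-1}. \tag{2.3}
$$

Thus a block average can be far more persistent than any of its members.

### 2.2. Lower Bounds for the Prediction Error

**Theorem 2.1.** *There is $c>0$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{\mathcal M}\ P\big(\|\hat\beta-\beta\|_\Gamma^2\ge cN^{-r}\big)\ge\frac12 .
$$

*The same holds with $(\mathcal M^\circ,r^\circ)$ in place of $(\mathcal M,r)$. Both bounds remain true if (2.1) is imposed and the law of the predictors is known. In Regions I and II, the errors may be taken i.i.d. $N(0,1)$ and independent of the predictors.*

Region II rests on the next result. It gives a random sparse regression whose response is asymptotically independent of the whole design matrix.

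**Theorem 2.2.** *Let $a<1$. In Example 1 take $\mu=1$, $w=c_0/N$ and $m=\lceil w^{-a}\rceil$, where $c_0=c_0(a)$ is sufficiently small. Put $J=\lceil\log_2n\rceil$, and form $J+1$ disjoint groups of $Q=\lfloor p/(m(J+1))\rfloor$ blocks each. Choose a block $I_j$ uniformly from group $j$, independently of everything else. For any $\theta=\theta_n\in(0,1]$, set*

$$
\beta=\theta\sum_{j=0}^J2^{-j}u_{I_j}. \tag{2.4}
$$

*Let the errors be i.i.d. $N(0,1)$ and independent of the predictors. Then the total variation distance between the laws of $(Z,Y)$ and $(Z,Y')$ tends to zero, where $Y'$ is a centered Gaussian vector independent of $Z$.*

**Proof of Theorem 2.2.** We start with a second-moment form of the soft-covering principle of Wyner (1975) and Han and Verdú (1993). If $X_1,\dots,X_Q$ are i.i.d. $N(0,S)$ and $\Sigma$ is positive definite, then

$$
E\,\mathrm{TV}\Big(\frac1Q\sum_iN(X_i,\Sigma),\ N(0,\Sigma+S)\Big)\le\Big\{\frac{\det(I+\Sigma^{-1}S)}{Q}\Big\}^{1/2}. \tag{2.5}
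$$

To see this, let $\ell_x$ be the density of $N(x,\Sigma)$ with respect to $N(0,\Sigma+S)$. For each $y$, the variables $\ell_{X_i}(y)$ are independent with mean 1. The expected $\chi^2$-divergence is therefore at most $Q^{-1}E\ell_{X_1}(\eta)^2$, where $\eta\sim N(0,\Sigma+S)$ is independent of $X_1$.

After simultaneous diagonalization, this expectation factors over coordinates. A coordinate with noise variance 1 and signal variance $s$ contributes $1+s$, by a Gaussian integral. Since $\mathrm{TV}\le\sqrt{\chi^2}$, (2.5) follows.

We now replace the terms of (2.4) by Gaussian noise one at a time, starting from the smallest. Write $\chi_i=(\chi_{ti})_{t\le n}$. For $0\le j\le J+1$, put

$$
\Sigma_j=I+\theta^2\sum_{i=j}^J4^{-i}\,T(g_w),\qquad
Y^{(j)}=\theta\sum_{i<j}2^{-i}\chi_{I_i}+\eta_j,
$$

where $\eta_j\sim N(0,\Sigma_j)$ is independent of everything else. Then $(Z,Y^{(J+1)})$ has the law of $(Z,Y)$, and $Y'=Y^{(0)}$ is independent of $Z$.

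Condition on all the $\chi_i$ and $\zeta_t$, and on $I_0,\dots,I_{j-1}$. Up to a common translation, the laws of $Y^{(j+1)}$ and $Y^{(j)}$ are the two laws in (2.5). Hence

$$
\mathrm{TV}\big((Z,Y),(Z,Y')\big)\le Q^{-1/2}\sum_{j=0}^J\det(\Sigma_{j+1}^{-1}\Sigma_j)^{1/2}. \tag{2.6}
$$

Let $\kappa_1\ge\dots\ge\kappa_n$ be the eigenvalues of $T(g_w)$. Put $\epsilon=(1-a)/8$ and $L=\lceil\epsilon\log p\rceil$. Since $nw=c_0\log p$, Lemma A.1(iii) gives

$$
\sum_{i>L}\kappa_i\le n(e\pi c_0/\epsilon)^{2L}\le n/p\le1
$$

when $c_0$ is small.

For $j<J$, the $i$th eigenvalue of $\Sigma_{j+1}^{-1}\Sigma_j$ is at most

$$
1+\frac{\theta^24^{-j}\kappa_i}{1+\theta^24^{-j-1}\kappa_i}\le\min\{5,\ 1+\kappa_i\}.
$$

The determinant is thus at most $5^Le\le Cp^{(1-a)/4}$. For $j=J$ it is at most $\exp(4^{-J}n)\le e$.

Finally, $m\le Cp^a$ implies $Q\ge p^{(1-a)/2}$ for large $n$. The right side of (2.6) is therefore $O(p^{-(1-a)/8}\log n)$, which tends to zero. $\square$

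**Proof of Theorem 2.1.** We use Fano's inequality in the following form. Suppose that each of $M$ laws is within Kullback–Leibler divergence $\frac14\log M$ of a common reference law, and that $M\ge16$. Then every rule for identifying the true law has maximal error probability at least $1/2$.

*Region I.* This is the standard argument. Take all predictors and errors i.i.d. $N(0,1)$, and $m=\lceil N^{1/(2\gamma)}\rceil$. There are at least $(p/4m)^{m/2}$ sets $S$ of size $m$ whose pairwise intersections are smaller than $m/2$ (Foucart and Rauhut, 2013, Lemma 10.12). The logarithm of this number is at least $cm\log p$.

For $c_1\le1$, the vectors $c_1m^{-\gamma}1_S$ satisfy (2.1), and their squared distances are at least $c_1^2m^{1-2\gamma}$. Each has divergence $c_1^2nm^{1-2\gamma}/2\le c_1^2m\log p$ from the model $\beta=0$. Fano's inequality applies when $c_1$ is small.

*Region II.* Here $a<1$. Apply Theorem 2.2 with $\theta=c_1m^{1/2-\gamma}$. Then

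$$
\sum_l|\beta_l|^{1/\gamma}=c_1^{1/\gamma}\sum_j2^{-j/\gamma}\le1
$$

for small $c_1$. Replacing $\beta$ by $-\beta$ has the same effect on the law of the data as replacing $Y$ by $-Y$. The law of $(Z,Y')$ is invariant under this change. Hence the two priors give data laws whose total variation distance tends to zero.

The supports of the two priors are at distance at least $\sqrt2\,\theta$. An estimator with squared error below $\theta^2/2$ would therefore identify the sign. So the squared error is at least $\theta^2/2\asymp N^{-(2\gamma-1)a}$ with maximal probability at least $1/2-o(1)$.

*Region III.* Again $a<1$. Use Example 1 with $\mu=mw^a$ and

$$
\begin{aligned}
&m=\lfloor N^{(a+b)/(2\gamma)}\rfloor,&&w=1/N&&\text{for }\mathcal M,\\
&m=\lfloor N^{a/(2\gamma a+1-a-b)}\rfloor,&&w=m^{-1/a}&&\text{for }\mathcal M^\circ.
\end{aligned}
$$

Since $a+b<2\gamma a$, both choices give $m\le N^a$, $w\ge1/N$ and $\mu\le1$. The second gives $\mu=1$. In both cases,

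$$
cm^{-2\gamma}\le w^{a+b-1}/N\le m^{-2\gamma}. \tag{2.7}
$$

Let $\{e_t\}$ be an independent Gaussian series with spectral density $f_0=|\omega|^{b-1}$. For $i\le\lfloor p/m\rfloor$, define the $i$th model by

$$
y_t=\vartheta\chi_{ti}+e_t,\qquad \vartheta^2=c_1^2w^{b-1}/N,\qquad c_1\le1 .
$$

This is (1.1) with $\beta=E(z_ty_t)=\vartheta\sqrt\mu\,u_i$ and

$$
\varepsilon_t=e_t+\vartheta(1-\mu)\chi_{ti}-\vartheta\sqrt{\mu(1-\mu)}\,u_i^\top\zeta_t .
$$

As $\vartheta^2\le w^b$, the error has spectral density at most $2f_0$. When $\mu=1$, it equals $e_t$ and is independent of the predictors. By (2.7), condition (2.1) holds and $\|\beta\|^2\asymp c_1^2m^{1-2\gamma}$.

Take $y_t=e_t$ as the reference model. Revealing the $\chi_i$ can only increase the divergence, so Lemma A.1(ii) bounds it by

$$
\tfrac12\vartheta^2\operatorname{tr}\{T(f_0)^{-1}T(g_w)\}\le C\vartheta^2nw^{1-b}=Cc_1^2\log p .
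$$

There are at least $p^{(1-a)/2}$ models, and their coefficient vectors are orthogonal. For small $c_1$, Fano's inequality gives a lower bound of order $m^{1-2\gamma}$. This is $N^{-r}$ for the first choice of $m$ and $N^{-r^\circ}$ for the second. $\square$

We next specialize to the setting of Ing (2020). His conditions (A1) and (A2) require that, with probability tending to one,

$$
\max_l|\langle Z_l,\varepsilon\rangle_n|\le CN^{-1/2},\qquad
\max_{k,l}|\langle Z_k,Z_l\rangle_n-\Gamma_{kl}|\le CN^{-1/2}. \tag{2.8}
$$

His condition (A5) and his eigenvalue condition hold trivially when $\Gamma=I$.

**Corollary 2.1.** *There is a sequence of stationary Gaussian designs with $\Gamma=I$ and independent i.i.d. $N(0,1)$ errors that satisfies (2.8) and has the following property. For every $\gamma\in(1/2,1)$, every estimator has squared error at least $cN^{-(\gamma-1/2)}$ with probability at least $1/2-o(1)$, for some $\beta$ satisfying (2.1). This exceeds (1.2) by a power of $N$.*

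**Proof.** Use the Region II construction with $a=1/2$ and $b=1$. It remains to check (2.8).

The left side $\bar f$ of (2.3) satisfies $\int\bar f^2\le C$ and $\sup\bar f\le CN^{1/2}$. Write $Z_l=A_lg$, with $g$ standard normal. By Lemma A.1(i), $\|A_k^\top A_l\|_F^2\le Cn$ and $\|A_k^\top A_l\|\le CN^{1/2}$. Inequality (A.1) and a union bound give the second part of (2.8).

Given $Z$, the variable $\langle Z_l,\varepsilon\rangle_n$ is $N(0,\|Z_l\|_n^2/n)$, which gives the first part. $\square$

**Remark 1.** Ing runs OGA for at most $K_n\asymp N^{1/2}$ iterations. The bound in Corollary 2.1 is of order $K_n^{1-2\gamma}$, the approximation error at that cap. Under (2.8) alone, no method improves on it in the worst case.

**Remark 2.** Taking $\theta=1$ and $a=1/2$ in Theorem 2.2 gives a statement about strong sparsity. The vectors (2.4) then have bounded norm and $k_0=O(N^{1/2}\log n)$ nonzero entries. No estimator is uniformly consistent over them and their negatives. This is so although (2.8) holds and, when $\log p=o(n/\log^2n)$, the usual rate $k_0\log p/n$ tends to zero.

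## 3. Analysis of Detrended OGA+HDAIC

### 3.1. Error bounds

Let $\Pi=\Pi_L$ be the orthogonal projection of $\mathbb R^n$ onto the orthogonal complement of the polynomials in $t$ of degree less than $L$. We apply OGA to $\tilde Y=\Pi Y$ and $\tilde Z=\Pi Z$. Starting from $\hat\beta_0=0$, each iteration adds an index that maximizes

$$
|\langle\tilde Y-\tilde Z\hat\beta_m,\tilde Z_l\rangle_n|\,/\,\|\tilde Z_l\|_n
$$

and refits by least squares. Put $R_m=\|\tilde Y-\tilde Z\hat\beta_m\|_n^2$ and

$$
w=\frac L{24n},\qquad V=\int\max(|\omega|,w)^{a+b-2}\,d\omega,\qquad \tau^2=\frac VN,\qquad K=\lfloor\bar\delta w^{-a}\rfloor .
$$

The number of iterations is

$$
\hat m=\arg\min_{1\le m\le K}\,(1+sm\tau^2)R_m. \tag{3.1}
$$

The integral $V$ has order $1$, $\log(1/w)$ or $w^{a+b-1}$ according as $a+b$ is greater than, equal to or less than 1. In the first case, (3.1) is Ing's HDAIC.

**Theorem 3.1.** *Let $a<1$. There are $\bar\delta,s_0>0$, depending only on $a,b,F,\lambda_1$, such that for every fixed $s\ge s_0$,*

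$$
\|\hat\beta_{\hat m}-\beta\|_\Gamma^2=O_p\Big(\min_{1\le m\le K}\{m^{1-2\gamma}+m\tau^2\}\Big). \tag{3.2}
$$

*This holds*

*(i) uniformly over $\mathcal M$, if $L=\lceil3\log p\rceil$;*

*(ii) uniformly over $\mathcal M^\circ$, if $3\log p\le L=o(n)$.*

**Corollary 3.1.** *Let $a,b\in(0,1]$ and $\gamma>1/2$. If $a+b\ne1$, the minimax rates in probability over $\mathcal M$ and $\mathcal M^\circ$ are $N^{-r}$ and $N^{-r^\circ}$. If $a+b=1$, the upper bound exceeds the lower bound by a factor of at most $C\log N$.*

**Proof.** Suppose first that $a<1$. In case (i), $K\asymp N^a$ and $\tau^2\asymp N^{-\min(1,a+b)}$, with an extra factor $\log N$ when $a+b=1$. The minimum in (3.2) has order $K^{1-2\gamma}+\tau^{2-1/\gamma}$, which gives (1.3).

For $\mathcal M^\circ$ in Region III, take $L=\lceil nN^{-1/(2\gamma a+1-a-b)}\rceil$. This is allowed in case (ii), because $2\gamma a+1-a-b>1$. Both $K^{1-2\gamma}$ and $K\tau^2$ then have order $N^{-r^\circ}$.

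If $a=1$, then (B2) also holds with any $a'<1$. Choose $a'$ with $2\gamma a'>1$ and $a'+b>1$. In every case, Theorem 2.1 supplies the lower bound. $\square$

**Remark 3.** The Gaussian linear processes in Example 1 of Ing (2020) have bounded marginal spectral densities, so $a=b=1$. Under (B1) and (B3), the rate (1.2) therefore extends for these processes to every $\gamma>1/2$, with no upper bound on $\lambda_{\max}(\Gamma)$. By Corollary 2.1, this extension cannot be deduced from (2.8).

### 3.2. Comparisons with earlier results

The lower bound in Region I is classical; see Raskutti et al. (2011). Ing (2020) attains (1.2) under dependence, and Stankewitz (2024) attains it by sequential stopping for independent observations. Both assume $\gamma\ge1$. Error bounds for the Lasso under dependence appear in Basu and Michailidis (2015), Wu and Wu (2016) and Wong et al. (2020), and Kaul (2014) treats long-memory errors. These are upper bounds. We know of no earlier minimax result in Region II or III.

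Verzelen (2012) showed that prediction deteriorates for independent data in ultra-high dimension, when $k_0\log(p/k_0)$ exceeds $n$. Theorem 2.2 produces a related effect far below that threshold, because the persistent directions carry only about $\log p$ effective observations. The prior (2.4) has the form of a sparse superposition code (Joseph and Barron, 2012), used here above capacity. Its geometric weights keep the signal-to-noise ratio of each layer bounded, which is what makes the power of $\log p$ exact.

In fixed dimension, Robinson and Hidalgo (1997) restored the $\sqrt n$ rate for independent long-memory predictors and errors by down-weighting the troublesome frequencies. Our detrending uses the same idea, and Region III shows its limit in high dimension. A combination of $m$ predictors may live entirely below frequency $m^{-1/a}$, so a wider band cannot be discarded. The variance term for $m$ variables is then $m^{(1-b)/a}\log p/n$, which grows faster than linearly in $m$.

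The upper bounds need a restricted eigenvalue inequality up to sparsity of order $N^a$. Entrywise estimates such as (2.8) reach only $N^{1/2}$. The bound of Basu and Michailidis (2015) involves the supremum of the spectral density, which may be infinite under (B2). Lemma A.3 reaches $N^a$ with no logarithmic loss. Its chaining step follows Rudelson and Vershynin (2008), with the use of Hölder's inequality from Cheraghchi et al. (2013).

Finally, Ing observes that a lower bound on $\Gamma$ is weaker than a lower bound on the spectral density matrix. Our examples with $\mu=1$ lie in this gap. Their spectral density matrix is singular at high frequencies, while $\Gamma=I$.

### 3.3. Proof of Theorem 3.1

All probability statements are uniform over the relevant class. Since $1/(8N)\le w\to0$, we have $K\to\infty$ and $K\tau^2\to0$. The minimum in (3.2), denoted by $\psi$, therefore tends to zero.

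A $2K$-sparse vector satisfies $\|v\|_1^2\le2K\|v\|_\Gamma^2/\lambda_1$. For small $\bar\delta$, Lemmas A.3 and A.4 and display (A.5) show that, with probability tending to one,

$$
\|\tilde Zv\|_n\ge\tfrac12\|v\|_\Gamma\ \ (\|v\|_0\le2K),\qquad
\max_l\|\tilde Z_l\|_n\le2,\qquad
\max_l|\langle\tilde Z_l,\varepsilon\rangle_n|\le C\tau. \tag{3.3}
$$

We work on this event and write $R(u)=\|\tilde Y-\tilde Zu\|_n^2$.

We first record the usual contraction for fully corrective greedy steps (Shalev-Shwartz et al., 2010). Let $u$ be $k$-sparse, with $k\le K$, and let $m<K$. Let $\phi$ be the maximal normalized correlation at step $m$, so that $R_m-R_{m+1}\ge\phi^2$. The residual is orthogonal to the selected columns. With $v=u-\hat\beta_m$, (3.3) thus gives

$$
R_m-R(u)\le4\phi\sqrt k\,\|v\|-\tfrac14\lambda_1\|v\|^2\le16k\phi^2/\lambda_1 .
$$

Consequently,

$$
(R_{m+1}-R(u))_+\le\Big(1-\frac{\lambda_1}{16k}\Big)(R_m-R(u))_+ . \tag{3.4}
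$$

By (B3), there are $2^j$-sparse vectors $v_j$ with $\|\beta-v_j\|_\Gamma^2\le U2^{j(1-2\gamma)}$. Put $v_{-1}=0$ and $\rho=2^{-2\gamma}$. Choose an integer $C_0$ with $e^{-C_0\lambda_1/16}\le\rho$, and let $m_j=C_0(2^{j+1}-1)$. Fix $J$ such that $m_J\le K$ and $2^{J(1-2\gamma)}+2^J\tau^2\le C\psi$.

Let $G=\|Z(\beta-v_J)\|_n^2$, so that $EG\le C\psi$. For any $m$-sparse $u$ with $m\le K$, (3.3) implies

$$
|\langle\tilde Y-\tilde Zv_J,\tilde Z(u-v_J)\rangle_n|\le\nu_m\|\tilde Z(u-v_J)\|_n,
\qquad \nu_m^2=B(m+2^J)\tau^2+2G,
$$

where $B$ depends only on $a,b,F,\lambda_1$. Expanding the square yields

$$
\tfrac12\|\tilde Z(u-v_J)\|_n^2-2\nu_m^2\le R(u)-R(v_J)\le2\|\tilde Z(u-v_J)\|_n^2+\nu_m^2. \tag{3.5}
$$

Set $x_j=(R_{m_j}-R(v_J))_+$. Apply (3.4) with $u=v_j$ between iterations $m_{j-1}$ and $m_j$. This gives

$$
x_j\le\rho x_{j-1}+(R(v_j)-R(v_J))_+,\qquad 0\le j\le J.
$$

Iterating and using (3.5), we obtain

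$$
x_J\le C\nu_{2^J}^2+2\sum_{j=-1}^J\rho^{J-j}\|Z(v_j-v_J)\|_n^2=O_p(\psi), \tag{3.6}
$$

because the sum has expectation at most $C\sum_j2^{-2\gamma(J-j)}2^{j(1-2\gamma)}\le C\psi$.

By (A.5), $R(v_J)=\sigma^2+o_p(1)$. So (3.5) and (3.6) give $\min_{m\le K}R_m\ge\lambda_1/2$ and $R_{m_J}\le2\sigma^2$, with probability tending to one. Take $s_0=4B/\lambda_1$. Comparing the criterion (3.1) at $\hat m$ and at $m_J$ gives

$$
R_{\hat m}+2B\hat m\tau^2\le R_{m_J}+2s\sigma^2m_J\tau^2 .
$$

The left inequality in (3.5) now implies

$$
\tfrac12\|\tilde Z(\hat\beta_{\hat m}-v_J)\|_n^2\le x_J+2s\sigma^2m_J\tau^2+2B2^J\tau^2+4G=O_p(\psi).
$$

Together with (3.3) and $\|v_J-\beta\|_\Gamma^2\le C\psi$, this proves (3.2). $\square$

## 4. Conclusions

Off the line $a+b=1$, the independent-data rate (1.2) is attainable over these Gaussian classes exactly when $a+b>1$ and $\gamma\ge1/(2a)$. Elsewhere the loss is polynomial and applies to every estimator. Ing's threshold $\gamma=1$ and his iteration cap $(n/\log p)^{1/2}$ are the case $a=1/2$ of this result.

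Three matters are not settled here. A logarithmic gap remains on the line $a+b=1$. The upper bounds use Gaussianity. Finally, the procedure is tuned with the memory exponents, and it also uses $\gamma$ for $\mathcal M^\circ$ in Region III; we do not show that one procedure adapts to all three parameters.

## Appendix

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. For a standard normal vector $g$ and a square matrix $A$, with probability at least $1-p^{-3}$,

$$
|g^\top Ag-\operatorname{tr}A|\le C\big(\|A\|_F\sqrt{\log p}+\|A\|\log p\big). \tag{A.1}
$$

### A1. Toeplitz Matrices and Polynomial Detrending

**Lemma A.1.**

*(i) $\|T(f)\|\le\sup f$. If $f\le\bar f$ and $g\le\bar g$, where $\bar f,\bar g$ are bounded nonincreasing functions of $|\omega|$, then $\operatorname{tr}\{T(f)T(g)\}\le n\int\bar f\bar g$.*

*(ii) If $f_0=|\omega|^{b-1}$ and $w\ge1/n$, then $\operatorname{tr}\{T(f_0)^{-1}T(g_w)\}\le Cnw^{1-b}$.*

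*(iii) If $f$ vanishes outside $[-w,w]$, then $\operatorname{tr}\{\Pi_LT(f)\}\le n(e\pi nw/L)^{2L}\int f$. The same bound holds for the sum of all but the $L$ largest eigenvalues of $T(f)$.*

**Proof.** Let $e_\omega=(e^{2\pi it\omega})_{t\le n}$, so that $T(f)=\int e_\omega e_\omega^*f(\omega)\,d\omega$. This gives the norm bound and

$$
\operatorname{tr}\{T(f)T(g)\}=\iint f(\omega)g(\omega')\Phi(\omega-\omega')\,d\omega\,d\omega',
\qquad \Phi(\lambda)=\Big|\sum_{t\le n}e^{2\pi it\lambda}\Big|^2 .
$$

Here $\int\Phi=n$ and $\Phi(\lambda)\le1/(4|\lambda|^2)$, where $|\lambda|$ is the distance to the nearest integer.

For (i), integrate the inequality $\{\bar f(\omega)-\bar f(\omega')\}\{\bar g(\omega)-\bar g(\omega')\}\ge0$ against $\Phi(\omega-\omega')$.

For (ii), the block matrix with diagonal blocks $T(f_0),T(1/f_0)$ and off-diagonal blocks $I$ is nonnegative definite, since its symbol is. Hence $T(f_0)^{-1}\preceq T(1/f_0)$. For $|\omega'|\le w$, we have $|\omega|^{1-b}\le w^{1-b}+|\omega-\omega'|^{1-b}$. The trace is therefore at most

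$$
nw^{1-b}+\int|\lambda|^{1-b}\Phi(\lambda)\,d\lambda\le nw^{1-b}+Cn^b\le Cnw^{1-b}.
$$

For (iii), expand $e^{2\pi it\omega}$ about $t=(n+1)/2$. Taylor's theorem gives $\|\Pi_Le_\omega\|_n\le(\pi nw)^L/L!$ for $|\omega|\le w$. Square and integrate against $f$. The last assertion follows from the variational characterization of eigenvalues. $\square$

### A2. A Restricted Eigenvalue Inequality

We first treat independent rows whose variances decay.

**Lemma A.2.** *Let $0<\delta<1$ and $0<x\le1$, and let $L\ge\log2p$ be an integer. Let $D=(d_{il})$ be a finite matrix with $p$ columns and independent centered Gaussian rows, such that*

$$
Ed_{il}^2\le xL^{-1}\max(1,i/L)^{-\delta}.
$$

*If $\mathcal T\subset\{v:\|v\|_1\le1,\ E\|Dv\|^2\le1\}$, then*

$$
E\sup_{v\in\mathcal T}\big|\|Dv\|^2-E\|Dv\|^2\big|\le C_\delta\sqrt x .
$$

**Proof.** Let $G_0=\{i\le L\}$, and let $G_j=\{2^{j-1}L<i\le2^jL\}$ for $j\ge1$. The group $G_j$ has at most $n_j=2^jL$ rows, and their entries have variance at most $\sigma_j^2=2x2^{-\delta j}/L$.

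*Truncation.* Form $\bar D$ by setting to zero the entries in $G_j$ whose size exceeds $B_j=\sigma_j\sqrt{8(j+1)}$. Put $r_{il}=d_{il}-\bar d_{il}$. For a standard normal $g$,

$$
E\exp\big(\tfrac14g^21\{g^2>8(j+1)\}\big)\le1+e^{-j-1}Ee^{3g^2/8}\le1+2^{-j}.
$$

Independence of the rows gives $E\exp\{\sum_{i\in G_j}r_{il}^2/(4\sigma_j^2)\}\le e^L$. Therefore

$$
E\max_l\sum_{i\in G_j}r_{il}^2\le4\sigma_j^2(L+\log p)\le16x2^{-\delta j}.
$$

So $\Delta=\max_l(\sum_ir_{il}^2)^{1/2}$ satisfies $E\Delta^2\le Cx$, and $\|(D-\bar D)v\|\le\Delta$ on $\mathcal T$.

Let $S=\sup_{\mathcal T}|\|\bar Dv\|^2-E\|\bar Dv\|^2|$ and $R=\sup_{\mathcal T}\|\bar Dv\|$. Then $ER^2\le ES+C$. By symmetrization with independent random signs $\epsilon_i$,

$$
ES\le2\sum_jE\sup_{y\in W_j}\Big|\sum_{i\in G_j}\epsilon_iy_i^2\Big|,
\qquad W_j=\{(\bar Dv)_{G_j}:v\in\mathcal T\}. \tag{A.2}
$$

*Chaining.* Fix $\bar D$ and $j$, and put $q=4/\delta$. Each $y\in W_j$ is a convex combination of $2p$ signed columns whose entries are bounded by $B_j$. Following Maurey, average $4^h$ independent draws from this combination. By Hoeffding's inequality, the expected $\ell_q$-distance of the average from $y$ is at most $CB_jn_j^{1/q}2^{-h}$. Hence $W_j$ contains an $\ell_q$-net of radius $CB_jn_j^{1/q}2^{-h}$ with at most $\exp(4^hL)$ points.

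For $y,y'\in W_j\cup\{0\}$, Hölder's inequality gives

$$
\Big\{\sum_i(y_i^2-y_i'^2)^2\Big\}^{1/2}\le2\|y-y'\|_q\,R^{1-2/q}B_j^{2/q}.
$$

Put $\eta_j=B_j\sqrt L=4\sqrt{x(j+1)}\,2^{-\delta j/2}$, and chain from 0 through the nets with $h=0,\dots,j$. By the sub-Gaussian maximal inequality, each level contributes at most

$$
C2^h\sqrt L\cdot B_jn_j^{1/q}2^{-h}\cdot R^{1-2/q}B_j^{2/q}
=C2^{j/q}\eta_j^{1+2/q}R^{1-2/q}\le C2^{j/q}\eta_j(1+R).
$$

If $y'$ is the last approximation to $y$, the remainder is at most

$$
\sum_i|y_i^2-y_i'^2|\le2Rn_j^{1/2-1/q}\|y-y'\|_q\le CR\eta_j .
$$

Since $\sum_j(j+2)2^{j/q}\eta_j\le C\sqrt x$, (A.2) gives $ES\le C\sqrt x\,(1+\sqrt{ES})$. As $ES$ is finite, it follows that $ES\le C\sqrt x$ and $ER^2\le C$.

Finally, $|\|Dv\|^2-\|\bar Dv\|^2|\le\Delta(2R+\Delta)$ on $\mathcal T$, and the right side has expectation at most $C\sqrt x$. $\square$

For the rest of the Appendix, assume (B1), (B2), $a<1$ and $3\log p\le L=o(n)$, with $w=L/(24n)$. Set $z_{t0}=\varepsilon_t$, $a_0=b$, and $a_l=a$ for $l\ge1$.

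Let $h_{tl}$ be the component of $z_{tl}$ at frequencies $|\omega|>w$, and let $H_l=(h_{tl})_{t\le n}$. We can write $H_l=A_lg$, $0\le l\le p$, for one standard normal vector $g$. By (B2),

$$
\|A_l\|^2\le Fw^{a_l-1},\qquad E(z_{tl}-h_{tl})^2\le Cw^{a_l}. \tag{A.3}
$$

Since $e\pi/24<e^{-1}$, Lemma A.1(iii) gives $E\|\Pi(Z_l-H_l)\|_n^2\le Cp^{-6}$. The projection $I-\Pi$ has rank $L$. Markov's inequality, (A.1) and (A.3) therefore show that, with probability tending to one and for all $0\le l\le p$,

$$
\|\Pi(Z_l-H_l)\|_n\le p^{-2},\qquad
\|(I-\Pi)H_l\|_n^2\le Cw^{a_l},\qquad
\big|\|H_l\|_n^2-Ez_{tl}^2\big|\le Cw^{a_l/2}. \tag{A.4}
$$

In particular,

$$
\max_{1\le l\le p}\|\tilde Z_l\|_n=1+o_p(1),\qquad\|\Pi\varepsilon\|_n^2=\sigma^2+o_p(1). \tag{A.5}
$$

**Lemma A.3.** *There is $x>0$, depending only on $a$ and $F$, such that with probability tending to one,*

$$
\|\tilde Zv\|_n\ge\tfrac12\|v\|_\Gamma\quad\text{whenever}\quad\|v\|_1^2\le xw^{-a}\|v\|_\Gamma^2 .
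$$

**Proof.** Put $k=xw^{-a}$, $\mathcal T=\{v:\|v\|_\Gamma=1,\ \|v\|_1^2\le k\}$, and $H=(H_1,\dots,H_p)$. By (A.4), uniformly on $\mathcal T$,

$$
\|\tilde Zv\|_n\ge\|Hv\|_n-C\sqrt x-o(1).
$$

By (A.3), $\inf_{\mathcal T}\|Hv\|_n$ is a Lipschitz function of $g$, with constant $(24Fx/L)^{1/2}\to0$. By Gaussian concentration, it suffices to prove that, for small $x$,

$$
P\big(\inf_{\mathcal T}\|Hv\|_n^2\ge0.8\big)\ge1/2. \tag{A.6}
$$

We reduce this to independent rows by means of Selberg's minorant (see Vaaler, 1985). Given an interval of length $n$ and $\Omega>0$, this is a continuous integrable function that lies below the indicator of the interval, has integral $n-1/\Omega$, and has Fourier transform vanishing outside $(-\Omega,\Omega)$.

Take the interval $[1/2,n+1/2]$, and let $M=\lfloor n/20\rfloor$ and $\Omega=1/(2M)$. Let $s_t$ be the values of the minorant at the integers. By Poisson summation,

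$$
\sum_ts_t=n-2M\ge0.9n,\qquad\sum_t|s_t|\le n+2M\le1.1n,
$$

and $\hat s(\lambda)=\sum_ts_te^{2\pi it\lambda}$ vanishes when $\lambda$ is at distance at least $\Omega$ from the integers.

Split $h_t=(h_{t1},\dots,h_{tp})^\top$ into its components $h_t^{(i)}$ on the bands $(i-1)\Omega<|\omega|\le i\Omega$, $1\le i\le M$. These are independent stationary Gaussian series. If $|i-i'|\ge2$, then

$$
E\Big(\sum_ts_th_{tl}^{(i)}h_{tl'}^{(i')}\Big)^2=\iint|\hat s(\omega+\omega')|^2f_l^{(i)}(\omega)f_{l'}^{(i')}(\omega')\,d\omega\,d\omega'=0,
$$

where $f_l^{(i)}$ is the spectral density of $h_{tl}^{(i)}$. Thus only equal or adjacent bands interact.

Let $\mathcal P_0$ be the partition of $\{1,\dots,M\}$ into singletons. Let $\mathcal P_1=\{\{1,2\},\{3,4\},\dots\}$ and $\mathcal P_2=\{\{1\},\{2,3\},\dots\}$. Define

$$
q_{jt}(v)=\sum_{P\in\mathcal P_j}\Big(\sum_{i\in P}v^\top h_t^{(i)}\Big)^2,\qquad j=0,1,2.
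$$

Almost surely, for all $v$,

$$
n\|Hv\|_n^2\ge\sum_ts_t(v^\top h_t)^2=\sum_ts_t\{q_{1t}(v)+q_{2t}(v)-q_{0t}(v)\}. \tag{A.7}
$$

For $v\in\mathcal T$, each $q_{jt}(v)$ has mean $E(v^\top h_t)^2$, which lies in $[1-Cx,1]$ by (A.3).

Fix $j$ and $t$. Then $q_{jt}(v)=\|D(v/\sqrt k)\|^2$, where $D$ has the independent rows $\sqrt k\sum_{i\in P}h_t^{(i)}$. The $i$th row involves a set of frequencies of measure at most $2/M$, on which $|\omega|\ge\max(L,i)/(24n)$. Hence

$$
Ed_{il}^2\le Ckn^{-a}\max(L,i)^{a-1}\le CxL^{-1}\max(1,i/L)^{a-1}.
$$

Lemma A.2 with $\delta=1-a$ gives $E\sup_{\mathcal T}|q_{jt}-Eq_{jt}|\le C\sqrt x$.

Summing over $t$ with weights $|s_t|/n$, we obtain from (A.7) that

$$
\inf_{\mathcal T}\|Hv\|_n^2\ge0.9(1-Cx)-\Xi,\qquad \Xi\ge0,\quad E\Xi\le C\sqrt x .
$$

For small $x$, Markov's inequality proves (A.6). $\square$

### A3. Bound for the Detrended Scores

**Lemma A.4.** *In either case of Theorem 3.1, $\max_{1\le l\le p}|\langle\tilde Z_l,\varepsilon\rangle_n|\le C\tau$ with probability tending to one, where $C$ depends only on $a,b,F$.*

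**Proof.** By (A.4), we may replace $\langle\tilde Z_l,\varepsilon\rangle_n$ by $n^{-1}g^\top A_l^\top\Pi A_0g$, at a cost of $O(p^{-2})=o(\tau)$. Lemma A.1(i) and (A.3) give

$$
\|A_l^\top A_0\|_F^2=\operatorname{tr}(A_lA_l^\top A_0A_0^\top)\le F^2nV,
\qquad L\|A_l\|^2\|A_0\|^2\le Cnw^{a+b-1}\le CnV.
$$

Since $I-\Pi$ has rank $L\ge\log p$, both $\|A_l^\top\Pi A_0\|_F$ and $\sqrt{\log p}\,\|A_l^\top\Pi A_0\|$ are at most $C\sqrt{nV}$. By (A.1), with probability tending to one, each of the $p$ normalized quadratic forms is within $C\sqrt{V/N}=C\tau$ of its mean.

In $\mathcal M^\circ$, the means vanish. In $\mathcal M$, the $l$th mean equals

$$
E(h_{tl}h_{t0})-n^{-1}\operatorname{tr}\{A_l^\top(I-\Pi)A_0\}.
$$

Because $E(z_{tl}\varepsilon_t)=0$, the first term is minus the covariance of the two low-frequency components. By (A.3), both terms are $O(w^{(a+b)/2})$. When $L=\lceil3\log p\rceil$, we have $w^{a+b}\le wV\le CV/N=C\tau^2$. $\square$
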